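\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Mean}{mean}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\Abs}{abs}

\begin{document}

\begin{center}
{\Large\bfseries
Fast-Forwarding on Solution Manifolds:\\
Polylogarithmically Many Solver Calls for Dynamics\\[0.2em]
That Are Stable in a Low-Rank Metric}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
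Single-shot surrogates for time-dependent PDEs predict a state $T$ time steps ahead in one evaluation, but each long-horizon training pair is produced by $T$ solver steps. We ask whether a low-dimensional solution manifold removes this cost as well.

We show that it does for nonexpansive dynamics. Let the time stepper be a black box that is nonexpansive in the Euclidean norm on a known bounded invariant subset of $\RR^n$. Let the trajectory lie on an unknown $m$-dimensional set with a known bound on its covering numbers. Then $O(n^5\eps^{-2m-4}\log^{2m+9}(2nT/\eps))$ adaptively chosen one-step calls determine all $T$ states to accuracy $\eps$. No smoothness, spectral gap or scale separation is assumed. Because the dependence on $n$ is polynomial, the count stays polylogarithmic in $T$ on infinite-dimensional sets of uniformly analytic functions. The general theorem allows bounded total expansion, and it allows an unknown non-Euclidean metric if a power of that metric has low approximate rank. It bounds solver calls, and not the arithmetic between them.

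For deterministic algorithms, polynomial dependence on the rank and on the covering number is unavoidable. In particular, if the evolution operators are only known to share a Lipschitz constant $L>1$, then reaching a small constant accuracy takes more than $T/4$ calls, even on an interval.
\end{abstract}

\section{Introduction}

In practice, an autonomous parametric PDE
\begin{equation}
\partial_t u=F(u;\zeta)
\label{eq:pde}
\end{equation}
is accessed through a time stepper $f:u_t\mapsto u_{t+1}$. Weak damping, fast waves and stiffness can make the number $T$ of steps in one forecast very large.

The Latent Evolution Operator (LEO) of \citet{rafiq} replaces these steps by one pass through an encoder, a horizon-dependent propagator and a decoder. Its theory assumes that the solutions lie on a compact $m$-dimensional manifold in $\RR^n$ and that the evolution operators are Lipschitz uniformly in the horizon. The resulting network sizes have exponent $m$ instead of $n$. However, the time steps are still taken when the training data are generated. The total cost of a surrogate therefore depends on a question that approximation theory leaves open: \emph{how many one-step solver calls are needed to determine a $T$-step forecast on a solution manifold?}

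\vspace{0.75em}
\noindent\textbf{Error accumulation in recurrent models.}
For a $1$-Lipschitz stepper, the standard estimate turns a one-step error $\delta$ into a rollout error $T\delta$ \citep{asadi}. This estimate is a common argument for direct long-horizon prediction \citep{li}, and \citet{somalwar} compare the two approaches for linear systems. Reaching accuracy $\eps$ through it means sampling a Lipschitz map at spacing $\eps/T$. That takes of order $(T/\eps)^m$ calls, which is worse than simulating the trajectory.

\vspace{0.75em}
\noindent\textbf{Shortcuts through time.}
Projective integration and heterogeneous multiscale methods skip steps by using a separation of time scales \citep{gear,ee}. The phase flow method doubles the horizon repeatedly, using high-order interpolation of a smooth flow on a known invariant manifold \citep{ying}. The estimate of \citet{cl} for implicit steps needs no smoothness, but its step count grows with the product of elapsed time and initial speed. Parallel-in-time methods reach polylogarithmic depth for contracting systems, while still evaluating $f$ at least $T$ times \citep{gonzalez}. The term \emph{fast-forwarding} comes from quantum simulation \citep{atia}, where results are known for structured equations, including weakly nonlinear dissipative ones \citep{lian}.

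\vspace{0.75em}
\noindent\textbf{From fixed points to trajectories.}
The closest black-box results that we know concern steady states. An approximate fixed point of a nonexpansive map can be found with a number of calls that is polynomial in the dimension and logarithmic in the accuracy. This holds in the Euclidean norm \citep{stw,hks}, in the maximum norm \citep{cly}, and in $\ell_p$ for even $p$ \citep{dfz}. A fixed point says little about the state at time $T$. The trajectory may rotate without damping, drift on many time scales, or do both, and the phase of a rotation depends on its frequency to precision $1/T$.

\vspace{0.75em}
\noindent\textbf{Contributions.}
We consider steppers with bounded total expansion in a metric, some power of which has approximate rank $D$. The trajectory is covered by $N$ sets of diameter about $\eps/\log T$. For the Euclidean norm on $\RR^n$ one has $D=n+2$, and on an $m$-dimensional manifold $N=O((\log T/\eps)^m)$.

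First, we show that polynomially many one-step pairs, in terms of $D$, $N$, $1/\eps$ and $\log T$, determine the whole trajectory. Every equally stable model that fits these pairs has an accurate $T$-step rollout (Theorem~\ref{thm:anchors}).

Second, and this is the main result, we show that the trajectory can be \emph{found} with polynomially many solver calls in the same quantities (Theorem~\ref{thm:main}). Neither the manifold nor the metric has to be known. In the Euclidean case, only the intrinsic dimension enters the exponents. This gives grid-independent bounds for analytic states, and a latent evolution operator built from polylogarithmically many solver steps (Section~\ref{sec:cases}).

Third, we prove deterministic lower bounds that are linear in $D$ and in $N$ (Theorem~\ref{thm:lower}). They imply that the manifold and uniform Lipschitz hypotheses alone permit at most a constant-factor saving over simulation.

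\section{Methodology}

\subsection{Problem setup}

Let $\Omega$ be a subset of a normed space, let $f:\Omega\to\Omega$ be the stepper, and write $u_t=f^t(u_0)$. The set $\Omega$ need not be convex or finite-dimensional. The parameter $\zeta$ is either fixed or included in the state.

A \emph{solver call} submits any $y\in\Omega$ and receives $f(y)$ exactly. Calls may depend on earlier answers. An \emph{$\eps$-forecast} is a sequence $\hat u_0,\dots,\hat u_T$ with
\[
\max_{0\le t\le T}\|\hat u_t-u_t\|\le\eps .
\]
It supplies every state-to-state training pair $(u_t,u_{t+\tau})$ with $t+\tau\le T$. We count solver calls only.

Fix integers $T,N\ge1$ and real numbers $\eps\in(0,1)$, $p\ge1$ and $\lambda\ge0$. Define
\begin{equation}
J=\lceil\log_2(T+1)\rceil,\qquad
r=\frac{\eps}{15Je^{\lambda}},\qquad
\xi=\frac{r^p}{4000\,NTe^{2\lambda}} .
\label{eq:scales}
\end{equation}
Let $\cV$ be a $D$-dimensional space of bounded real functions on $\Omega$, with $D\ge1$, and put $\Lambda=\log(2DNT/\eps)$. The algorithm is given these numbers, together with $\Omega$, $\cV$ and $u_0$.

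\subsection{Stability in a low-rank metric}

\begin{assumption}
\label{ass}
There is a metric $d$ on $\Omega$, with $\|x-y\|\le d(x,y)\le1$, that has the following properties.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item \textup{Stability.} For all $x,y\in\Omega$, we have $d(f(x),f(y))^p\le e^{\lambda/T}d(x,y)^p$.
\item \textup{Low rank.} For every $x\in\Omega$, the function $d(x,\cdot)^p$ is within $\xi$ of an element of $\cV$ in the supremum norm.
\item \textup{Low-dimensional trajectory.} The states $u_0,\dots,u_{2T}$ are covered by $N$ sets of $d$-diameter at most $r$.
\end{enumerate}
\end{assumption}

The algorithm is given neither the metric nor the cover. The case $\lambda=0$ of (A1) is nonexpansiveness, which includes isometries.

The basic example is the Euclidean metric on a subset of $\RR^n$ of diameter at most one. Condition (A2) then holds exactly, with $p=2$ and
\begin{equation}
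\cV=\operatorname{span}\{1,\,y_1,\dots,y_n,\,\|y\|^2\},\qquad D\le n+2 .
\label{eq:euclid}
\end{equation}
For the $\ell_p$ metric with even $p$, expanding the $p$-th powers gives $D\le pn+1$.

To compare with \citet{rafiq}, suppose that all iterates of $f$ are $L$-Lipschitz on an invariant compact $m$-dimensional manifold. Then $f$ is nonexpansive there for the metric $d(x,y)=\sup_{t\ge0}\|f^t(x)-f^t(y)\|$. After rescaling, (A1) holds with $\lambda=0$ and (A3) holds with $N=O(r^{-m})$. On that manifold, (A2) is therefore the only additional hypothesis. Theorem~\ref{thm:lower} shows that it cannot be dropped.

\subsection{A few anchor states determine the rollout}

\begin{theorem}
\label{thm:anchors}
Under Assumption~\ref{ass}, there is a set $S\subset\{0,\dots,5T-1\}$ with
\[
|S|\le C\,D^2N\eps^{-p}\Lambda^{p+2}
\]
that has the following property. If $\hat f:\Omega\to\Omega$ satisfies \textup{(A1)} for the same metric and $\hat f(u_s)=u_{s+1}$ for all $s\in S$, then
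\[
\max_{0\le t\le T}\|\hat f^{\,t}(u_0)-u_t\|\le\eps/5 .
\]
The constant $C$ depends only on $p$ and $\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:anchors}. The model $\hat f$ is not assumed to have one-step error $\eps/T$ away from the anchors. Stability and interpolation at the anchors are enough to prevent its errors from adding up.

\subsection{Fast-forwarding}

The anchors in Theorem~\ref{thm:anchors} are selected from a trajectory that has already been computed. Our main result removes the need to compute it.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that, for every stepper satisfying Assumption~\ref{ass}, returns an $\eps$-forecast after at most
\begin{equation}
C\,D^5N^2\eps^{-2p}\Lambda^{2p+5}
\label{eq:main}
\end{equation}
solver calls. The constant $C$ depends only on $p$ and $\lambda$, and grows at most exponentially in $\lambda$.
\end{theorem}

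The proof is in Appendix~\ref{app:main}. We describe its three ingredients for $\lambda=0$.

The first is a dissipation budget. Compare a step $(y,y')$ with the step of the trajectory at time $s$ through the quantity $d(u_s,y)^p-d(u_{s+1},y')^p$, which is nonnegative if $y'=f(y)$. Along \emph{any} sequence $y_t$, this quantity telescopes when it is summed over both $s$ and $t$. Its average over a window of length $H$ is therefore at most $2/H$. Doubling the time variable in this way is a device of \citet{kruzhkov} and \citet{cl}. Here it means that a modest \emph{relative} accuracy for the dissipation can replace absolute accuracy $1/T$ for the stepper.

The second ingredient supplies this relative accuracy. By (A2), the dissipation is nearly linear in $2D$ features of $(y,y')$, so a few values of $s$ control its negative part. We select them by sensitivity sampling, as in \citet{ls}. Condition (A3) then converts control on average over $s$ into control at $s=t$, because many time shifts of the trajectory are close to it.

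The third ingredient chooses the calls. The selected values of $s$ give each admissible stepper a short signature, and hence a finite list of candidates. Suppose that every possible call had an answer contradicting only a few candidates. Chaining those answers would produce one sequence that is close to most candidate trajectories. So, as long as the candidates disagree, some call contradicts many of them whatever its answer is. This step uses a version of the outlier removal of \citet{dv}. Shrinking a candidate set is the halving principle of \citet{littlestone}, also used by \citet{cly}. Measuring progress by disagreeing pairs follows \citet{dasgupta}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$T$, $J$ & Horizon in solver steps, and number of dyadic time scales.\\
$n$, $m$ & Ambient and intrinsic dimension.\\
$d$, $p$, $\lambda$ & Stability metric, its power, and the total expansion exponent.\\
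$D$, $\xi$ & Approximate rank of $d^p$, and its tolerance.\\
$N$, $r$ & Covering number of the trajectory, and its scale.\\
\bottomrule
\end{tabular}
\caption{Main notation.}
\end{table}

\section{Case studies}
\label{sec:cases}

We call a set $\cM$ \emph{$(A,m)$-dimensional} if, for each $\varrho\in(0,1]$, it is covered by at most $A\varrho^{-m}$ sets of diameter at most $\varrho$. Every compact smooth $m$-dimensional submanifold has this property for some $A$. The algorithms below know $A$, $m$ and the other constants in the hypotheses. The corollaries are proved in Appendix~\ref{app:cases}.

\subsection{Equations that are stable in the energy norm}

\begin{corollary}
\label{cor:euclid}
Let $\Omega\subset\RR^n$ have Euclidean diameter at most one, and let $f:\Omega\to\Omega$ satisfy
\begin{equation}
\|f(x)-f(y)\|^2\le e^{\lambda/T}\|x-y\|^2\qquad(x,y\in\Omega).
\label{eq:energy}
\end{equation}
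If the trajectory lies in an unknown $(A,m)$-dimensional set, then an $\eps$-forecast takes at most
\[
C(A,m,\lambda)\;n^5\,\eps^{-2m-4}\log^{2m+9}(2nT/\eps)
\]
solver calls.
\end{corollary}

Suppose that the right-hand side of \eqref{eq:pde} satisfies $\ip{F(x)-F(y)}{x-y}\le\omega\|x-y\|^2$ on an invariant set, with $\omega\ge0$. By Gr\"onwall's inequality, its flow over a time step $t_{\rm end}/T$ satisfies \eqref{eq:energy} with $\lambda=2\omega t_{\rm end}$. Skew-symmetric and dissipative terms do not contribute to $\omega$, however large they are. For example, incompressible advection with diffusion and an arbitrary monotone absorption term has $\lambda=0$ on a periodic domain. The same is true of wave equations with monotone damping, in their energy norm.

\subsection{Infinite-dimensional state spaces}

\begin{corollary}
\label{cor:grid}
Let $\Omega$ be a subset of a Hilbert space with diameter at most one. Suppose that known orthogonal projections $\Pi_k$ of rank $k$ satisfy $\|x-\Pi_kx\|\le C_0e^{-c_0k^\alpha}$ for all $x\in\Omega$ and $k\ge1$, where $C_0,c_0,\alpha>0$. If $f:\Omega\to\Omega$ satisfies \eqref{eq:energy} and the trajectory lies in an unknown $(A,m)$-dimensional set, then an $\eps$-forecast takes at most
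\[
C\,\eps^{-2m-4}\log^{2m+9+5/\alpha}(2T/\eps)
\]
solver calls. Here $C$ depends only on $A,m,\lambda,C_0,c_0$ and $\alpha$.
\end{corollary}

The tail condition holds with $\alpha=1/\ell$ for periodic functions of $\ell$ variables that are analytic and uniformly bounded in a fixed complex strip. The number of relevant modes grows with $T$, so this corollary relies on the polynomial dependence on $D$ in \eqref{eq:main}.

\subsection{Stability in an unknown latent space}

\begin{corollary}
\label{cor:latent}
Let $\Omega\subset\RR^n$ be a closed cube. Suppose that an unknown encoder $\mathcal E$, with values in a Euclidean space, satisfies
\[
\|x-y\|\le\|\mathcal E(x)-\mathcal E(y)\|\le1,\qquad
\|\mathcal E(f(x))-\mathcal E(f(y))\|\le\|\mathcal E(x)-\mathcal E(y)\|
\]
on $\Omega$. Suppose also that $\mathcal E$ extends holomorphically to a known complex neighborhood of $\Omega$, with a known bound. Then an $\eps$-forecast takes at most $C\eps^{-2n-4}\log^{7n+9}(2T/\eps)$ solver calls. Here $C$ depends only on the cube, the neighborhood and the bound.
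\end{corollary}

The stepper itself need not be differentiable. Only the encoder is analytic, and it is never evaluated.

\subsection{A latent evolution operator from one-step calls}

\begin{corollary}
\label{cor:leo}
In the setting of Corollary~\ref{cor:euclid}, let $\cM\subset\Omega$ be $(A,m)$-dimensional with $f(\cM)\subset\cM$. Put $\eps'=\eps/(4Je^\lambda)$, and suppose that an $\eps'$-net of $\cM$, consisting of $K\le A(\eps')^{-m}$ points of $\cM$, is given. With at most
\[
C(A,m,\lambda)\;n^5\,\eps^{-3m-4}\log^{5m+13}(2nT/\eps)
\]
solver calls, one can construct an encoder $\mathcal E$, a propagator $\mathcal P$ and a decoder $\mathcal D$ on the latent set $\{1,\dots,K\}$ such that
\[
\big\|\mathcal D\big(\mathcal P(\mathcal E(u),\tau)\big)-f^\tau(u)\big\|\le\eps
\qquad\text{for all }u\in\cM\text{ and }\tau=0,\dots,T .
\]
The propagator consists of $J$ tables of length $K$, and one forecast uses at most $J$ lookups.
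\end{corollary}

\section{Lower bounds}

\begin{theorem}
\label{thm:lower}
Let $p=2$, $\lambda=0$ and $2\le K\le T$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $1<L\le2$ and $\eps<(L-1)/(8L)$. On $\Omega=[0,1/2]$ there is a family of steppers whose iterates are all $L$-Lipschitz, and which satisfy Assumption~\ref{ass} with $D=2K+1$ and $N=\lceil1/r\rceil$. Every deterministic algorithm for this family needs more than $K/4$ calls in the worst case to return an $\eps$-forecast.
\item Let $\eps<1/40$. On a Euclidean ball of radius $1/2$ and dimension $O(\log K)$, there is a family of nonexpansive steppers whose trajectories from a common initial state have at most $2K$ points. Every deterministic algorithm for this family needs at least $K$ calls in the worst case to return an $\eps$-forecast.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part~(a) with $K=T$, together with Corollary~\ref{cor:euclid}, gives a threshold for deterministic algorithms in the Euclidean norm. If the horizon-uniform Lipschitz constant equals one, the number of calls on a solution manifold is polylogarithmic in $T$. If it is any fixed number greater than one, the worst-case number is linear in $T$ at a small constant accuracy.

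\section{Conclusion}

For dynamics that are stable in a low-rank metric, a low-dimensional solution manifold reduces the cost of generating long-horizon data. The number of solver calls is polylogarithmic in the horizon and polynomial in the rank, and the intrinsic dimension enters the exponents.

The result has three main limitations. It assumes exact answers at freely chosen states. Its constant is exponential in the total expansion $\lambda$, so it gives no saving for long chaotic trajectories, and it does not cover the $L^1$ contraction of conservation laws. Finally, the calls are chosen by a search over a very large candidate set, and we prove no useful bound on that computation. Whether the total running time can also be polynomial in $n$ and $\log T$ for fixed $m$ and $\eps$ is left open.

\appendix

\section{Theoretical guarantees}

\subsection{Preliminary definitions and notation}

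We use two standard results.

\emph{Auerbach's lemma.} Every finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector $h$ is at most $\|h\|$ in absolute value.

\emph{The net theorem} \citep{hw}. Let a family of subsets of a finite probability space have VC dimension at most $k$, and let $0<\theta\le1/2$. Then some set of $O((k/\theta)\log(k/\theta))$ points meets every member of probability greater than $\theta$. The theorem applies to the sets $\{h<0\}$ when $h$ ranges over a $k$-dimensional vector space of functions, since these have VC dimension at most $k$.

\vspace{0.5em}
\noindent\textbf{Notation.} Write $z_-=\max\{-z,0\}$, and set
\[
\mu=e^{\lambda/T},\qquad
\eta=\frac{r^p}{200Ne^\lambda},\qquad
\kappa=\frac{\eta}{5T},\qquad
\delta=3Je^\lambda r=\frac\eps5,\qquad
H_j=5\cdot2^j\quad(0\le j<J).
\]
Then $\xi=\kappa/(4e^\lambda)$. Since $2^{J-1}\le T$, we have $H_j\le5T$ and $\kappa H_j\le\eta\le1/200$.

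Fix an Auerbach basis $\phi=(\phi_1,\dots,\phi_D)$ of $\cV$ for the supremum norm. A pair $(y,y')\in\Omega^2$ has the feature vector
\[
w(y,y')=(\phi(y),\phi(y'))\in\RR^{2D},\qquad\|w(y,y')\|_1\le2D .
\]
This vector does not depend on $f$ or $d$.

Call $(f,d)$ \emph{admissible} if it satisfies Assumption~\ref{ass}. By (A2), there are then vectors $\beta(x)\in[-2,2]^D$ with $|d(x,y)^p-\ip{\beta(x)}{\phi(y)}|\le\xi$ for all $x,y$. Fix such vectors and define
\[
g_s=\big(\mu\beta(u_s),\,-\beta(u_{s+1})\big)\in\RR^{2D},\qquad\|g_s\|_\infty\le2e^\lambda .
\]
Since $(\mu+1)\xi\le\kappa/2$, all $y,y'\in\Omega$ satisfy
\begin{equation}
\Big|\ip{g_s}{w(y,y')}-\big(\mu\,d(u_s,y)^p-d(u_{s+1},y')^p\big)\Big|\le\frac\kappa2 .
\label{eq:linear}
\end{equation}
For $w\in\RR^{2D}$ and $0\le j<J$, define
\[
\Mean_j(w)=\frac1{H_j}\sum_{s=0}^{H_j-1}\ip{g_s}{w},\qquad
\Neg_j(w)=\frac1{H_j}\sum_{s=0}^{H_j-1}\ip{g_s}{w}_-,
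\]
and
\begin{equation}
\Abs_j(w)=\frac1{H_j}\sum_{s=0}^{H_j-1}|\ip{g_s}{w}|=\Mean_j(w)+2\Neg_j(w).
\label{eq:abs}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:anchors}}
\label{app:anchors}

Fix an admissible pair $(f,d)$.

\vspace{0.5em}
\noindent$\bullet$ \textbf{The dissipation budget and the tracking estimate.}

\begin{lemma}
\label{lem:track}
Let $y_0=u_0,y_1,y_2,\dots$ be any sequence in $\Omega$. Put $w_t=w(y_t,y_{t+1})$ and $\Gamma_j=\sum_{t<H_j}\Neg_j(w_t)$. Then
\begin{align}
\sum_{t<H_j}\Abs_j(w_t)&\le5e^\lambda+2\Gamma_j\qquad(0\le j<J),
\label{eq:budget}\\
\max_{t\le T}d(u_t,y_t)&\le e^\lambda\sum_{j<J}\Big(2r+(5N\Gamma_j+\eta)^{1/p}\Big).
\label{eq:track}
\end{align}
\end{lemma}

\begin{proof}
Write $V_{s,t}=d(u_s,y_t)^p\in[0,1]$.

\textbf{Step 1. The budget.} In the sum $\sum_{s,t<H_j}(V_{s,t}-V_{s+1,t+1})$, every positive term with $s,t\ge1$ cancels. The sum is therefore at most $2H_j$. Convexity of the exponential gives $\mu-1\le(e^\lambda-1)/T$. By \eqref{eq:linear},
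\[
\sum_{t<H_j}\Mean_j(w_t)\le2+(\mu-1)H_j+\frac{\kappa H_j}2\le2+5(e^\lambda-1)+\frac12\le5e^\lambda .
\]
Together with \eqref{eq:abs}, this proves \eqref{eq:budget}.

\textbf{Step 2. A bundle of nearby times.} For $j<J$, the block $\{2^j-1,\dots,2^{j+1}-2\}$ has $2^j$ elements and lies in $[0,2T]$. By (A3), it has a subset $R_j$ with $|R_j|\ge2^j/N$ whose states have mutual distances at most $r$. Choose $a_j\in R_j$, and set $a_J=2^J-1$. Then
\[
0=a_0<a_1<\dots<a_J,\qquad a_J\ge T,\qquad a_{j+1}-a_j<3\cdot2^j .
\]
In particular, $s+i<H_j$ whenever $s\in R_j$ and $0\le i<a_{j+1}-a_j$.

\textbf{Step 3. Following the bundle.} Fix $j$, and let $U_i=|R_j|^{-1}\sum_{s\in R_j}V_{s+i,\,a_j+i}$. For $0\le i<a_{j+1}-a_j$, equation \eqref{eq:linear} and the bound $H_j/|R_j|\le5N$ give
\[
U_{i+1}\le\mu U_i+\frac\kappa2+\frac1{|R_j|}\sum_{s\in R_j}\ip{g_{s+i}}{w_{a_j+i}}_-
\le\mu U_i+\frac\kappa2+5N\Neg_j(w_{a_j+i}).
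\]
Hence $U_i\le\mu^i(U_0+5N\Gamma_j+\eta)$ for $0\le i\le a_{j+1}-a_j$.

Let $E_t=d(u_t,y_t)$. The choice of $R_j$ gives $U_0^{1/p}\le E_{a_j}+r$. By (A1), $d(u_{s+i},u_{a_j+i})\le\mu^{i/p}r$ for every $s\in R_j$. Some $s\in R_j$ has $V_{s+i,\,a_j+i}\le U_i$, so
\[
E_{a_j+i}\le U_i^{1/p}+\mu^{i/p}r\le\mu^{i/p}\Big(E_{a_j}+2r+(5N\Gamma_j+\eta)^{1/p}\Big).
\]
Starting from $E_0=0$, induction on $j$ bounds $E_t$, for $t\le a_J$, by $\mu^{t/p}$ times the sum in \eqref{eq:track}. Finally, $\mu^{t/p}\le e^\lambda$ for $t\le T$.
\end{proof}

\noindent$\bullet$ \textbf{Selection of the anchors.}

\begin{lemma}
\label{lem:select}
There is a nonempty set $S\subset\{0,\dots,5T-1\}$ of size at most
\[
k:=\lceil C_1JD^2\eta^{-1}\log(D/\eta)\rceil,
\]
with $C_1$ an absolute constant, that has the following property. If $w\in\RR^{2D}$ satisfies $\ip{g_s}{w}\ge-\kappa$ for all $s\in S$, then
\begin{equation}
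\Neg_j(w)\le\eta\Abs_j(w)+2\kappa\qquad(0\le j<J).
\label{eq:select}
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, and let $\mathbb E$ denote the average over $s\in\{0,\dots,H_j-1\}$. The functions $s\mapsto\ip{g_s}{w}+b$, with $w\in\RR^{2D}$ and $b\in\RR$, form a space $W$ of dimension $k_0\le2D+1$. Give it the norm $\mathbb E|h|$, choose an Auerbach basis $h_1,\dots,h_{k_0}$, and put $\sigma=\sum_i|h_i|$. Then
\[
\mathbb E\sigma=k_0,\qquad|h(s)|\le\sigma(s)\,\mathbb E|h|\quad\text{for all }h\in W .
\]
Let $\nu$ be the probability measure with density $\sigma/k_0$. The net theorem with $\theta=\eta/k_0$ gives a nonempty set $S_j$ of size $O(D^2\eta^{-1}\log(D/\eta))$ such that $\nu\{h<0\}\le\eta/k_0$ whenever $h\in W$ is nonnegative on $S_j$. For such $h$,
\[
\mathbb E\,h_-\le\mathbb E|h|\cdot\mathbb E\big[\sigma\mathbf 1_{\{h<0\}}\big]\le\eta\,\mathbb E|h| .
\]
Taking $h(s)=\ip{g_s}{w}+\kappa$ gives $\Neg_j(w)\le\kappa+\eta(\Abs_j(w)+\kappa)$. Set $S=\bigcup_jS_j$.
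\end{proof}

For each admissible pair, fix one such set $S$. We say that a step $(y,y')\in\Omega^2$ \emph{refutes} the pair if
\[
\ip{g_s}{w(y,y')}<-\kappa\quad\text{for some }s\in S .
\]

\noindent$\bullet$ \textbf{Combining the two estimates.}

\begin{lemma}
\label{lem:unrefuted}
If $y_0=u_0$ and no step $(y_t,y_{t+1})$ refutes $(f,d)$, then $\max_{t\le T}\|u_t-y_t\|\le\delta$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:select} over $t<H_j$ and use \eqref{eq:budget}. This gives $\Gamma_j\le\eta(5e^\lambda+2\Gamma_j)+2\eta$, so in particular $\Gamma_j\le26e^\lambda\eta$. Therefore
\[
5N\Gamma_j+\eta\le131Ne^\lambda\eta\le r^p,
\]
and \eqref{eq:track} bounds the error by $3Je^\lambda r=\delta$.
\end{proof}

Let $\hat f$ be as in Theorem~\ref{thm:anchors}. For $s\in S$ and $y\in\Omega$,
\[
d(u_{s+1},\hat f(y))^p=d(\hat f(u_s),\hat f(y))^p\le\mu\,d(u_s,y)^p .
\]
By \eqref{eq:linear}, no step $(y,\hat f(y))$ refutes $(f,d)$. Lemma~\ref{lem:unrefuted} gives the error bound. The bound on $|S|$ follows from Lemma~\ref{lem:select}, since $\eta^{-1}\le CN(J/\eps)^p$ and both $J$ and $\log(D/\eta)$ are at most $C\Lambda$. \qed

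\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent$\bullet$ \textbf{A finite set of candidates.}
Partition $[-2e^\lambda,2e^\lambda]^{2D}$ into $\lceil16De^\lambda/\kappa\rceil^{2D}$ cells of side at most $\kappa/(4D)$. The \emph{signature} of an admissible pair is the list of cells containing its vectors $g_s$, $s\in S$, padded to length $k$ by repetition. For each signature that occurs, choose one admissible pair with that signature. Call the chosen pairs \emph{candidates}. Their set $\cC$ depends only on the data given to the algorithm, and
\begin{equation}
\log|\cC|\le2Dk\log\lceil16De^\lambda/\kappa\rceil .
\label{eq:count}
\end{equation}
A superscript $c$ marks the objects that belong to a candidate $c$.

Let $(f,d)$ be the true pair, and let $c_*$ be the candidate with the same signature. By (A1) and \eqref{eq:linear}, the true vectors satisfy $\ip{g_s}{w(y,f(y))}\ge-\kappa/2$ for all $s$ and $y$. Moving $g_s$ within its cell changes this number by at most $2D\cdot\kappa/(4D)=\kappa/2$. Consequently, \emph{no solver call refutes $c_*$}. Lemma~\ref{lem:unrefuted}, applied to $c_*$ and the sequence $y_t=u_t$, gives
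\begin{equation}
\max_{t\le T}\|u^{c_*}_t-u_t\|\le\delta .
\label{eq:rep}
\end{equation}

\noindent$\bullet$ \textbf{Removal of outlying candidates.}
A step that refutes only a few candidates might still have a very large negative part for those few. The next lemma rules this out after a fixed fraction of the candidates is set aside.

\begin{lemma}
\label{lem:outlier}
Let $\rho$ be a probability measure on a finite set $\cC$. Suppose that each $c\in\cC$ has $J$ norms $\|\cdot\|_{c,j}$ on $\RR^q$ with
\[
\|w\|_*\le\|w\|_{c,j}\le\Theta\|w\|_*
\]
for a fixed norm $\|\cdot\|_*$ and some $\Theta\ge2$. Put $B=8Jq^2\log_2\Theta$. Then there is a set $G\subset\cC$ with $\rho(G)\ge3/4$ such that
\begin{equation}
\max_{c\in G}\|w\|_{c,j}\le B\sum_{c\in G}\rho(c)\|w\|_{c,j}\qquad\text{for all }w\in\RR^q\text{ and all }j .
\label{eq:outlier}
\end{equation}
\end{lemma}

\begin{proof}
For nonempty $G$, let $\|w\|_{G,j}=\max_{c\in G}\|w\|_{c,j}$. Let $\Phi_j(G)$ be the maximum of $|\det(e_1,\dots,e_q)|$ over vectors with $\|e_i\|_{G,j}\le1$. This number does not decrease when $G$ shrinks, and any two of its values differ by a factor of at most $\Theta^q$.

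Start with $G=\cC$. If \eqref{eq:outlier} fails for some $j$ and $w$, normalize so that $\|w\|_{G,j}=1$, and remove every $c$ with $\|w\|_{c,j}>1/(2q)$. By Markov's inequality, the removed mass is less than $2q/B\le1/4$.

Suppose that the remaining set $G'$ is nonempty. Take a basis $e_1,\dots,e_q$ attaining $\Phi_j(G)$, and write $w=\sum_ib_ie_i$. Since $1\le\sum_i|b_i|$, some $|b_i|$ is at least $1/q$. We have $\|2qw\|_{G',j}\le1$, so replacing $e_i$ by $2qw$ shows that $\Phi_j(G')\ge2\Phi_j(G)$.

Thus, while the set is nonempty, at most $Jq\log_2\Theta$ removals have occurred, and their total mass is at most $1/4$. The next removal then cannot empty the set. The process therefore stops with $\rho(G)\ge3/4$.
\end{proof}

We apply the lemma with $q=2D$ and
\[
\|w\|_*=\frac{\kappa}{2D}\|w\|_1,\qquad
\|w\|_{c,j}=\Abs^c_j(w)+\|w\|_*,\qquad
\Theta=1+\frac{4De^\lambda}{\kappa}.
\]
Every feature vector satisfies $\|w(y,y')\|_*\le\kappa$. Define $\gamma=\eta/B$.

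\vspace{0.5em}
\noindent$\bullet$ \textbf{Existence of an informative call.}
Call two candidates $c,c'$ \emph{far apart} if $\max_{t\le T}\|u^c_t-u^{c'}_t\|>4\delta$.

\begin{lemma}
\label{lem:split}
Let $P\subset\cC^2$ be a nonempty symmetric set of far-apart pairs. Let $\rho$ be the common marginal of the uniform distribution on $P$. Then there is a state $y\in\Omega$ such that, for every $y'\in\Omega$, the candidates refuted by $(y,y')$ have $\rho$-mass greater than $\gamma$.
\end{lemma}

\begin{proof}
Suppose otherwise. Starting from $y_0=u_0$, we can then choose $y_1,y_2,\dots$ in $\Omega$ so that each step $(y_t,y_{t+1})$ refutes mass at most $\gamma$. Let $w_t=w(y_t,y_{t+1})$, and take $G$ from Lemma~\ref{lem:outlier}.

\textbf{Step 1. One time step.} Fix $j$ and put $A_t=\sum_{c\in G}\rho(c)\Abs^c_j(w_t)$. Candidates that are not refuted by step $t$ satisfy \eqref{eq:select} at $w_t$. Every other $c\in G$ satisfies $\Neg^c_j(w_t)\le\|w_t\|_{c,j}\le B(A_t+\kappa)$, by \eqref{eq:outlier}. Therefore
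\[
\sum_{c\in G}\rho(c)\Neg^c_j(w_t)\le\eta A_t+2\kappa+\gamma B(A_t+\kappa)\le2\eta A_t+3\kappa .
\]
The refuted candidates may change with $t$. No union bound over time is needed.

\textbf{Step 2. Summation over time.} Lemma~\ref{lem:track} applies to the sequence $(y_t)$ for every candidate, refuted or not. Put $\bar\Gamma_j=\sum_{c\in G}\rho(c)\Gamma^c_j$. By \eqref{eq:budget}, $\sum_{t<H_j}A_t\le5e^\lambda+2\bar\Gamma_j$. Step~1 now gives
\[
\bar\Gamma_j\le2\eta(5e^\lambda+2\bar\Gamma_j)+3\eta,\qquad\text{so}\qquad\bar\Gamma_j\le26e^\lambda\eta .
\]
Let $E(c)=\max_{t\le T}\|u^c_t-y_t\|$. By \eqref{eq:track} and H\"older's inequality,
\begin{equation}
\sum_{c\in G}\rho(c)E(c)\le e^\lambda\sum_{j<J}\Big(2r+(5N\bar\Gamma_j+\eta)^{1/p}\Big)\le\delta .
\label{eq:avg}
\end{equation}

\textbf{Step 3. The contradiction.} Since $\rho(G)\ge3/4$, at least half of the pairs in $P$ lie in $G\times G$. Each of them has $E(c)+E(c')>4\delta$, by the triangle inequality. Hence
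\[
2\delta<\frac1{|P|}\sum_{(c,c')\in P\cap(G\times G)}\big(E(c)+E(c')\big)\le2\sum_{c\in G}\rho(c)E(c),
\]
which contradicts \eqref{eq:avg}.
\end{proof}

\noindent$\bullet$ \textbf{The algorithm.}
Let $P$ be the set of ordered far-apart pairs among the candidates that no call has refuted so far. While $P$ is nonempty, call the solver at the state $y$ given by Lemma~\ref{lem:split}, discard the candidates refuted by $(y,f(y))$, and update $P$. When $P$ is empty, return the trajectory of any remaining candidate.

The candidate $c_*$ is never discarded. The output is therefore within $4\delta$ of the trajectory of $c_*$. By \eqref{eq:rep}, it is within $5\delta=\eps$ of the true trajectory.

Each call removes more than a fraction $\gamma$ of $P$, and initially $|P|\le|\cC|^2$. By \eqref{eq:count}, the number of calls is at most
\[
1+\frac{2B}{\eta}\log|\cC|
\le C\,\frac{JD^2\Lambda}{\eta}\cdot D\cdot\frac{JD^2\Lambda}{\eta}\cdot\Lambda
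=C\,J^2D^5\eta^{-2}\Lambda^3 .
\]
Substituting $\eta^{-1}=200Ne^\lambda(15Je^\lambda/\eps)^p$ and $J\le C\Lambda$ gives \eqref{eq:main}. The dependence on $\lambda$ is at most a constant multiple of $(1+\lambda)^3e^{(2p+2)\lambda}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:euclid}--\ref{cor:leo}}
\label{app:cases}

We take $p=2$ throughout.

\vspace{0.5em}
\noindent\textbf{Corollary~\ref{cor:euclid}.}
Apply Theorem~\ref{thm:main} with the space \eqref{eq:euclid} and $N=\lceil Ar^{-m}\rceil\le C(J/\eps)^m$.

\vspace{0.5em}
\noindent\textbf{Corollary~\ref{cor:grid}.}
Use the same $N$, so that $\log(1/\xi)\le C\log(2T/\eps)$ by \eqref{eq:scales}. On $\Omega$,
\[
0\le\|x-y\|^2-\|\Pi_kx-\Pi_ky\|^2\le4C_0^2e^{-2c_0k^\alpha}.
\]
The right side is at most $\xi$ for some $k\le C\log^{1/\alpha}(2T/\eps)$. Thus (A2) holds for the span of $1$, $\|\Pi_ky\|^2$ and the coordinates of $\Pi_ky$. Apply Theorem~\ref{thm:main} with $D\le k+2$.

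\vspace{0.5em}
\noindent\textbf{Corollary~\ref{cor:latent}.}
Take $d(x,y)=\|\mathcal E(x)-\mathcal E(y)\|$ and $\lambda=0$. Cauchy's estimates bound the Lipschitz constant of $\mathcal E$, so (A3) holds with $N\le Cr^{-n}$. The functions $y\mapsto\sum_i(\mathcal E_i(x)-\mathcal E_i(y))^2$ are holomorphic and uniformly bounded on a fixed product of Bernstein ellipses. Their Chebyshev series therefore converge geometrically, uniformly in $x$. Polynomials of degree $C\log(1/\xi)$ in each variable give (A2) with $D\le C\log^n(2T/\eps)$. Apply Theorem~\ref{thm:main}.

\vspace{0.5em}
\noindent\textbf{Corollary~\ref{cor:leo}.}
Let $z_1,\dots,z_K$ be the net. From each $z_i$, compute an $\eps'$-forecast $\hat u^i$ by Corollary~\ref{cor:euclid}. This uses the stated number of calls. For $j<J$, let $\pi_j(i)$ be the index of a net point nearest to $\hat u^i_{2^j}$. Since $f^{2^j}(z_i)\in\cM$,
\[
\|z_{\pi_j(i)}-f^{2^j}(z_i)\|\le3\eps' .
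\]
Let $\mathcal E(u)$ be the index of a net point nearest to $u$, and let $\mathcal D(i)=z_i$. Let $\mathcal P(\cdot,\tau)$ apply $\pi_j$ once for each nonzero binary digit $j$ of $\tau$. Encoding makes an error of at most $\eps'$, and each lookup adds at most $3\eps'$. By \eqref{eq:energy}, the remaining evolution enlarges each of these errors by a factor of at most $e^\lambda$. The total is at most $e^\lambda(1+3J)\eps'\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\noindent$\bullet$ \textbf{Dependence on the rank.}
Divide $\Omega=[0,1/2]$ into $K$ equal cells, and put $u_0=0$ and $\Delta=1/(2T)$. Let $h$ be continuous, with $h(0)=0$ and constant slope $1$ or $L$ on each cell. Define
\[
f_h(x)=h^{-1}\big(\min\{h(x)+\Delta,\,h(1/2)\}\big),\qquad d_h(x,y)=|h(x)-h(y)| .
\]
The map $f_h$ is nonexpansive for $d_h$, and $|x-y|\le d_h(x,y)\le L|x-y|\le1$. Hence all its iterates are $L$-Lipschitz, and (A3) holds with $N=\lceil1/r\rceil$. Each function $d_h(x,\cdot)^2$ is continuous and piecewise quadratic on the cells. This gives (A2) with $D=2K+1$.

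Run the algorithm on the stepper with $h=\mathrm{id}$, for which $u_T=1/2$, and suppose that it makes at most $K/4$ calls. A call at $x$ has the same answer for every $h$ with slope $1$ on $[x,x+\Delta]\cap\Omega$. This interval lies in at most two cells, which we mark. Give $h$ slope $1$ on the marked cells and slope $L$ on the others. The algorithm then receives the same answers from $f_h$.

At least half of the cells are unmarked, so $h(1/2)\ge1/2+(L-1)/4$. It follows that
\[
f_h^T(0)=h^{-1}(1/2)\le\frac12-\frac{L-1}{4L}.
\]
The two final states are more than $2\eps$ apart, so the algorithm fails on one of the two steppers.

\vspace{0.5em}
\noindent$\bullet$ \textbf{Dependence on the covering number.}
Let $\ell=\lfloor8\log K\rfloor+1$, and draw $b_1,\dots,b_\ell$ independently and uniformly from $\mathbb Z/K\mathbb Z$. For $0<t<K$, Hoeffding's inequality shows that $\ell^{-1}\sum_a\cos(2\pi b_at/K)$ exceeds $1/2$ with probability at most $e^{-\ell/8}<1/K$. Fix a choice for which this happens for no such $t$.

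Let $\Omega$ be the ball of radius $1/2$ in $\RR^{2\ell}$, and let $R$ rotate the $a$-th coordinate plane by $2\pi b_a/K$. Choose $u_0$ of norm $1/2$ with equal norm in every plane, and put $v_i=R^iu_0$. Then $R^K=I$, and $\ip{v_i}{v_j}\le1/8$ for $0\le i<j<K$. The $K$ caps
\[
Q_i=\{x\in\Omega:\ip{x}{v_i}>9/40\},\qquad0\le i<K,
\]
are disjoint, because $\ip{x}{v_i+v_j}\le\sqrt3/4<9/20$ on $\Omega$.

Let $P_i$ be the nearest-point projection onto the half-space $\{\ip{x}{v_i}\le9/40\}$. The map $f_i=R\circ P_i$ is nonexpansive, maps $\Omega$ into itself, and agrees with $R$ outside $Q_i$. Its trajectory is $v_t$ for $t\le i$ and $\frac9{10}v_t$ for $t>i$, so it has at most $2K$ points.

An algorithm that makes fewer than $K$ calls to $R$ misses some cap $Q_i$, and so cannot distinguish $R$ from $f_i$. At time $T\ge K$, the two trajectories are at distance $1/20>2\eps$. \qed

\end{document}
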